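# Freezing in OASIS: Sharp Concentration and a Pitman–Yor Limit for Simulated MMD Pseudo-Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

OASIS draws $N$ parameters from a prior, simulates $M$ observations at each, and weights the draws by their maximum mean discrepancy (MMD) from $n$ data points at a temperature $\tau$. Farahi, Zhou and Vashistha proved concentration on the MMD-identified set under a uniform rate assumption, which they justify for $\tau^2\gg n^{-1/2}+M^{-1/2}$. We analyze the weighted sample that the algorithm returns, with $n$, $M$, $N$ and $\tau$ varying jointly. It concentrates in every model if and only if $\min\{\tau^{-2},\log N\}=o(M)$. In smooth models we find an explicit critical temperature $\tau_c$. Above it, the rescaled output is asymptotically Gaussian. Below it, the output stops narrowing and converges to a Pitman–Yor random measure with Gaussian base and discount $(\tau/\tau_c)^2$. Under misspecification we deduce matching upper and lower contraction rates and a formula for the coverage of credible intervals. With polynomially many particles, the best rate is $n^{-1/2}+(M\log M)^{-1/4}$.

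## 1 Introduction

Scientific data often reach the analyst only after measurement error and selection have acted on them. The likelihood is then rarely available, although the whole process can be simulated. OASIS [1] runs the simulator together with the observation model, compares each simulated sample with the data in MMD, and reweights prior draws accordingly.

The main theorem of [1] (Theorem 3.3 there) states that the pseudo-posterior concentrates on the minimizers of the population MMD, whether or not the model is correct. It assumes that the simulated loss is within $o_P(\tau^2)$ of the population loss, uniformly in the parameter. The sufficient condition offered for this is $\tau^2\gg n^{-1/2}+M^{-1/2}$, which excludes the temperatures $\tau^2\asymp 1/n$ used in the experiments. The theorem gives no rate or limiting shape. It also concerns an integral over the prior, which the particles are shown to approximate when $N\to\infty$ with everything else fixed.

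The order of these limits matters. At low temperature, a particle can receive a large weight because its simulated batch happens to fit unusually well. The size of such accidents is limited by the number of particles. We show that this limit acts as a floor on the temperature: lowering $\tau$ past the floor moves weight onto fewer particles without moving those particles closer to the target.

**Contributions.** We replace the rate assumption of [1] by a necessary and sufficient condition (Theorem 3.1). Our main result strengthens concentration to a limit law for the finite-particle output above, at and below the critical temperature (Theorem 3.2). From it we obtain exact contraction rates (Theorem 3.3) and coverage probabilities (Corollary 3.4).

## 2 OASIS Method

**Context.** We write $P_\theta$ for the law of one simulated observation after noise and selection have been applied. The latent simulator and the observation model enter our analysis only through this law.

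**Notation.** The data $y_1,\dots,y_n\in\mathbb R^d$ are i.i.d. from $P_{\rm obs}$, and the prior has density $\rho$ on $\Theta\subset\mathbb R^p$. The kernel $k$ has reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(y)=k(y,\cdot)$. Put
$$
\mu(P)=\int\phi\,dP,\qquad \mu_\theta=\mu(P_\theta),\qquad \mu_0=\mu(P_{\rm obs}),\qquad h_n=\frac1n\sum_{i=1}^n\phi(y_i).
$$
The population loss is $\Delta(\theta)=\|\mu_\theta-\mu_0\|^2$, and the identified set is $\Theta^\dagger=\arg\min_\Theta\Delta$. The inverse temperature is $\lambda=1/(2\tau^2)$. Throughout, $M$, $N$ and $\lambda$ are sequences indexed by $n$ that tend to infinity.

**Inference Method.** Draw $\theta_1,\dots,\theta_N$ independently from $\rho$. For each $j$, draw an independent batch of $M$ i.i.d. observations from $P_{\theta_j}$, and let $\hat\mu_j$ be the average of $\phi$ over the batch. The output is
$$
\Pi=\sum_{j=1}^N w_j\delta_{\theta_j},\qquad w_j=\frac{e^{-\lambda X_j}}{\sum_i e^{-\lambda X_i}},\qquad X_j=\|\hat\mu_j-h_n\|^2 .
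$$
This is Algorithm 1 of [1], where $N$ is called $n_\theta$.

The main theorem of [1] concerns the integrated version $\pi_{n,M,\tau}(d\theta)\propto\rho(\theta)e^{-\lambda X(\theta)}d\theta$. There $X(\theta)$ is computed from a jointly measurable family of batches, one for each $\theta$. We allow these batches to depend on each other in any way.

**Relation to Literature.** The weighting rule is that of K2-ABC [2]. Concentration bounds are known for MMD-Bayes with the exact loss [3], for discrepancy-based approximate Bayesian computation (ABC) [4], and for ABC with exponential kernels [5]. Nonstandard limits of summary-based ABC under misspecification appear in [6]. These results describe target distributions, with the particle error removed.

The closest statistical work treats the averaged target $\rho(\theta)\,\mathbb E_\theta e^{-\lambda X}$, which is the limit of $\Pi$ as $N\to\infty$ alone. Frazier, Knoblauch, Jewson and Drovandi [7] bound its concentration rate, and [9] proves concentration for a scalar analogue. Lu, Lee and Nicholls [8] identify the leading effect of simulation variance on this target. They prove that it merges with the exact Gibbs posterior when $\lambda^2/M\to0$, and note that bounded log-weight variance requires $M\gtrsim n^2$ when $\lambda\asymp n$. Our results allow that variance to diverge arbitrarily fast, in which case $\Pi$ need not resemble the averaged target.

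Collapse of importance weights is studied in [10, 11]. The freezing mechanism is that of Derrida's random energy model [12], with Ruelle's Poisson description [13]; see [14] for general sums of random exponentials and [15] for the limiting weights. Our proof uses exponential tilting with a normal approximation, as in [16, 17], and its rate function is a version of the kernel-regularized Kullback–Leibler divergence of [18]. The normal limit of the minimum-MMD estimator is known [19].

The new technical step is a joint local estimate for the location and the loss of a particle (Lemma B.2). It is uniform across the transition and needs no non-lattice condition. We know of no earlier limit law of this kind for a simulation-based pseudo-posterior.

## 3 Theoretical Guarantees

This section gives three guarantees of increasing precision about where the output lies. *(i) Concentration* holds under an exact condition on $(M,N,\tau)$. *(ii) A limit law* describes the output on its natural scale. *(iii) Contraction rates* follow in terms of all four quantities $n,M,N,\tau$. Assumptions are listed in Appendix A, and proofs are in Appendices B and C.

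### 3.1 Posterior Concentration

The first result needs only a compact parameter space, a positive prior, a bounded continuous kernel and a weakly continuous simulator.

**Theorem 3.1 (Sharp concentration).** *Suppose Assumptions A.1 and A.2 hold, and let $\mathcal U\supset\Theta^\dagger$ be open.*

1. *If $\min\{\lambda,\log N\}=o(M)$, then $\Pi(\mathcal U)\to1$ in probability.*
2. *If $P_{\rm obs}=P_\theta$ for some $\theta\in\Theta$, then $\lambda=O(M)$ also suffices.*

*Both statements hold for $\pi_{n,M,\tau}$ on reading $\log N=\infty$. They also hold for an arbitrary random $\lambda$ that tends to infinity and satisfies the order conditions in probability.*

*Conversely, let $k$ be characteristic and let $(M,N,\lambda)$ be deterministic sequences with $\min\{\lambda,\log N\}/M\not\to0$. Then there are a model and a data law satisfying A.1 and A.2, and an open $\mathcal U\supset\Theta^\dagger$, such that $\Pi(\mathcal U)\to0$ in probability along a subsequence.*

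Thus $\tau^2\gg n^{-1/2}+M^{-1/2}$ is replaced by $\tau^2\gg1/M$, with no constraint involving $n$ and no uniform convergence. If $\log N=o(M)$, every vanishing temperature works. The proof also shows that $\sup_\theta|X(\theta)-\Delta(\theta)|\to0$ in probability suffices for $\pi_{n,M,\tau}$ at every vanishing temperature. The rate assumption can therefore be deleted from the theorem of [1].

### 3.2 Critical Temperature and Limit Law

Now let the model be smooth, with $\Theta^\dagger=\{\theta^\dagger\}$ and $H=\nabla^2\Delta(\theta^\dagger)$ positive definite. Define
$$
G=\mathcal N(0,H^{-1}),\qquad \sigma^2(\theta)=4\operatorname{Var}_{z\sim P_\theta}\{(\mu_\theta-\mu_0)(z)\},\qquad b=\tfrac12H^{-1}\nabla\sigma^2(\theta^\dagger).
$$
Let $\hat\theta$ minimize $\|\mu_\theta-h_n\|$, and put $\hat g=\mu_{\hat\theta}-h_n$ and $\hat\sigma^2=4\operatorname{Var}_{z\sim P_{\hat\theta}}\hat g(z)$. To first order, the simulated loss at $\hat\theta$ has variance $\hat\sigma^2/M$. Set
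$$
L=\log\Big\{2+N\Big(\frac{\hat\sigma^2}{M}\Big)^{p/4}\Big\},\qquad
\lambda_c=\frac{\sqrt{2ML}}{\hat\sigma},\qquad
\beta=\min\{\lambda,\lambda_c\},\qquad \alpha=\frac\beta\lambda. \tag{1}
$$
Here $e^L$ is roughly the number of particles whose excess loss is smaller than the simulation noise. The critical temperature is $\tau_c=(2\lambda_c)^{-1/2}$, so $\alpha=\min\{1,(\tau/\tau_c)^2\}$.

To describe the limit, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $u_1,u_2,\dots$ be i.i.d. from $G$ and independent of these points. For $0<\alpha<1$, put
$$
\omega_i=\frac{\Gamma_i^{-1/\alpha}}{\sum_l\Gamma_l^{-1/\alpha}},\qquad \Xi_\alpha=\sum_i\omega_i\delta_{u_i},\qquad \Omega_\alpha=\sum_i\omega_i^2 .
$$
Then $\Xi_\alpha$ is the Pitman–Yor process with discount $\alpha$, strength $0$ and base $G$. At the endpoints, put $(\Xi_0,\Omega_0)=(\delta_{u_1},1)$ and $(\Xi_1,\Omega_1)=(G,0)$.

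Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws on $\mathcal P(\mathbb R^p)\times[0,1]$, where $\mathcal P(\mathbb R^p)$ carries a metric for weak convergence.

**Theorem 3.2 (Gaussian and frozen limits).** *Suppose Assumptions A.1–A.4 hold, and that in probability*
$$
\beta/M\to0,\qquad N\beta^{-p/2}\to\infty. \tag{2}
$$
*There is a center $\tilde\theta$, a function of the data and of $(M,N,\lambda)$, such that*
$$
d_{\rm BL}\Big(\operatorname{Law}\Big(\sum_jw_j\delta_{\sqrt\beta(\theta_j-\tilde\theta)},\ \sum_jw_j^2\ \Big|\ y_{1:n}\Big),\ \operatorname{Law}(\Xi_\alpha,\Omega_\alpha)\Big)\xrightarrow{P}0 .
$$
*The center satisfies $\tilde\theta-\hat\theta=O_P(\hat\sigma\beta/M)$ and*
$$
\tilde\theta=\hat\theta+\frac\beta M\{b+o_P(1)\}. \tag{3}
$$
*Moreover, $\sqrt n(\hat\theta-\theta^\dagger)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=4H^{-1}\operatorname{Cov}\{\nabla_\theta\mu_{\theta^\dagger}(y_1)\}H^{-1}$.*

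For $\tau\ge\tau_c$, the output is asymptotically Gaussian with covariance $2\tau^2H^{-1}$, and the effective sample size $1/\sum_jw_j^2$ diverges. For $\tau\le(1-\varepsilon)\tau_c$, the effective sample size is bounded in probability. The particles that carry the weight then scatter with covariance $2\tau_c^2H^{-1}$, however small $\tau$ is.

Under misspecification, the first condition in (2) follows from the condition of Theorem 3.1(1). Under correct specification $\hat\sigma$ has order $n^{-1/2}$, and that condition holds if $\lambda=o(M)$ or $n\log N=o(M)$. Freezing therefore also occurs in correctly specified models with large batches. The second condition says that many particles fall in a ball of radius $\beta^{-1/2}$.

### 3.3 Contraction Rates and Coverage

The next result covers the whole range of Theorem 3.1(1), including the case of too few particles for (2).

**Theorem 3.3 (Contraction rates).** *Suppose Assumptions A.1–A.3 hold, and let $K_n\to\infty$ be arbitrary.*

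1. *(Misspecification.) Suppose A.4(a) holds and $\min\{\lambda,\log N\}=o(M)$. Put*
$$
\bar\beta=\min\Big\{\lambda,\sqrt{M\log(2+NM^{-p/4})}\Big\},\qquad
r_n=\frac1{\sqrt n}+\frac1{N^{1/p}}+\frac1{\sqrt{\bar\beta}}+\frac{\bar\beta}M .
$$
*Then $\Pi(|\theta-\theta^\dagger|>K_nr_n)\to0$ in probability. If $b\ne0$ and $\Sigma\neq0$, then also $\Pi(|\theta-\theta^\dagger|<r_n/K_n)\to0$ in probability.*
2. *(Correct specification.) If $P_{\rm obs}=P_{\theta^\dagger}$ and $\lambda=O(M)$, the upper bound holds with $r_n=n^{-1/2}+N^{-1/p}+\lambda^{-1/2}$.*

The lower bound in part 1 holds separately for every model satisfying its hypotheses. For example, if $M^{p/4+\varepsilon}\le N\le M^C$ and $\lambda\gtrsim\sqrt{M\log M}$, the exact rate is
$$
n^{-1/2}+(M\log M)^{-1/4}.
$$
When $N$ is at most polynomial in $M$, root-$n$ contraction requires $M\log M\gtrsim n^2$, whatever the temperature.

**Corollary 3.4 (Coverage).** *In Theorem 3.2, suppose that A.4(a) holds, $\beta=o_P(\min\{n,M^{2/3}\})$, and $\alpha\to\alpha_0\in[0,1]$ in probability. Fix $q\in(0,1)$. The probability that the equal-tailed $(1-q)$ credible interval for a coordinate contains that coordinate of $\theta^\dagger$ tends to*
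$$
\frac2{\pi\alpha_0}\arctan\Big\{\tan\Big(\frac{\pi\alpha_0}2\Big)\tanh\Big(\frac{\alpha_0}2\log\frac{2-q}q\Big)\Big\}, \tag{4}
$$
*read as $0$ at $\alpha_0=0$ and $1$ at $\alpha_0=1$.*

## 4 Benchmarking

All statements in this section are analytic consequences of Section 3.

**A Three-Point Model.** Take $k(y,y')=(1-|y-y'|)_+$ and observations in $\{0,1,2\}$. For $\theta\in[0,1]$ and $0<\varepsilon\le1/4$, let
$$
P_\theta=\Big(\theta,\frac{1-\theta}2,\frac{1-\theta}2\Big),\qquad P_{\rm obs}=\Big(\frac12,\frac14+\varepsilon,\frac14-\varepsilon\Big).
$$
Then
$$
\Delta(\theta)=\tfrac32(\theta-\tfrac12)^2+2\varepsilon^2,\qquad \sigma^2(\theta)=4(1-\theta)\varepsilon^2+9\theta(1-\theta)(\theta-\tfrac12)^2 .
$$
Hence $H=3$, $b=-2\varepsilon^2/3$, $\Sigma=1/4$ and $\lambda_c\sim\sqrt{ML}/\varepsilon$. With a uniform prior, both bounds of Theorem 3.3(1) apply. In the regime of Corollary 3.4, nominal 90% intervals have the following limiting coverage, which is the same in every model.

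| $(\tau/\tau_c)^2$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $\ge1$ |
|---|---|---|---|---|---|
| Coverage | 0 | 0.37 | 0.71 | 0.93 | 1 |

**The Median Temperature Rule.** The rule proposed in [1] is $\tau^2=(2\operatorname{median}_jX_j+\epsilon)/n$, with a constant $\epsilon>0$. Since $0\le X_j\le4$, it gives $cn\le\lambda\le Cn$. Let $M\asymp n$. Theorem 3.1 proves that this rule is consistent under correct specification for any $N\to\infty$, and under misspecification when $\log N=o(n)$.

Suppose now that A.3 and A.4(a) hold, $\log N=o(n)$ and $N\gg n^{p/4}$. Theorem 3.2 with $\lambda=cn$ gives $\alpha\to0$. The largest weight is nondecreasing in $\lambda$, so under the median rule it tends to one. In such a misspecified model, the output is asymptotically a single particle.

## 5 Conclusion

OASIS concentrates under a much weaker condition than was previously known, and that condition cannot be relaxed over all models. In the regimes of Theorem 3.2, its behavior is governed by the effective temperature $\max\{\tau,\tau_c\}$. This sets the spread and the bias of the particles that carry weight, while $\tau/\tau_c$ determines how the weight is shared among them.

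**Limitations.** We treat i.i.d. data, a fixed bounded kernel, proposals from the prior, and the squared MMD between empirical measures. Theorems 3.2 and 3.3 need independent batches and a smooth model with a unique minimizer. For correctly specified models with $\lambda\asymp M\asymp n$, we prove concentration and a rate but no limit law.

## Appendix A: Assumptions

**Assumption A.1 (Parameter space and prior).** $\Theta$ is compact, and each of its nonempty relatively open subsets has positive Lebesgue measure. The density $\rho$ is continuous and positive on $\Theta$.

**Assumption A.2 (Kernel and simulator).** The kernel is continuous and positive definite, with $\sup_yk(y,y)\le1$. The map $\theta\mapsto P_\theta$ is weakly continuous.

These are the basic conditions used in [1], and they make $\Delta$ continuous. The normalization of a bounded kernel costs nothing, since a constant factor can be absorbed into $\tau$.

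**Assumption A.3 (Smoothness).** $\Theta^\dagger$ is a single interior point $\theta^\dagger$. Near it, $\theta\mapsto P_\theta$ is twice continuously differentiable in total variation norm. The matrix $H=\nabla^2\Delta(\theta^\dagger)$ is positive definite.

Measurement noise often supplies this differentiability. Suppose an observation is $F_\theta(v)$ plus independent Gaussian noise with fixed nonsingular covariance, where $v$ is a random seed. By dominated convergence, it suffices that $F_\theta(v)$ be $C^2$ in $\theta$, with $|\nabla F_\theta(v)|^2+|\nabla^2F_\theta(v)|$ bounded by an integrable function of $v$.

**Assumption A.4 (Nondegenerate simulation noise).** One of the following holds.

- (a) *Misspecification:* $\sigma^2(\theta^\dagger)>0$.
- (b) *Correct specification:* $P_{\rm obs}=P_{\theta^\dagger}$, the kernel is characteristic, and the support of $P_{\rm obs}$ has at least $p+2$ points.

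Condition (a) is automatic if $\Delta(\theta^\dagger)>0$ and $P_{\rm obs}\ll P_{\theta^\dagger}$. Indeed, the function $\mu_{\theta^\dagger}-\mu_0$ has integral $\Delta(\theta^\dagger)$ against $P_{\theta^\dagger}-P_{\rm obs}$, so it cannot be $P_{\theta^\dagger}$-almost surely constant.

## Appendix B: Justification of the Critical Temperature

In this appendix the data enter through a deterministic $h\in\mathcal H$ near $\mu_0$, which replaces $h_n$ in the definitions of $X$, $\hat\theta$, $\hat g$ and $\hat\sigma$. Put $\delta=\|\hat g\|$, so that $\hat\sigma\le2\delta$. Positive constants $c,C$ may change from line to line.

### B.1 Setup and tilting

For $f\in\mathcal H$, let $Q_{\theta,f}(dz)\propto e^{-2f(z)}P_\theta(dz)$ be a probability measure. Let $\mathsf C_{\theta,f}$ be the covariance operator of $\phi$ under it; its norm is at most $1$.

**Lemma B.1.** *Suppose A.1–A.3 hold. There are a ball $B$ centered at $\theta^\dagger$, a number $t_0>0$ and a neighborhood of $\mu_0$ such that, for $\theta\in B$, $|t|\le t_0$ and $h$ in that neighborhood, the equation*
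$$
g=\mu(Q_{\theta,tg})-h
$$
*has a solution $g(\theta,t,h)$ of class $C^2$. Write $Q=Q_{\theta,tg}$ and*
$$
m=\|g\|^2,\qquad V=8\int_0^1s\,\langle g,\mathsf C_{\theta,stg}\,g\rangle\,ds,\qquad J=m+\tfrac12tV .
$$
*With the arguments $(t,h)$ suppressed, the following hold.*

*(a) $\mathrm{KL}(Q\|P_\theta)=t^2V/2$, and $J(\theta)=\|\mu_\theta-h\|^2$ when $t=0$.*

*(b) $\nabla^2_\theta J\succeq cI$ on $B$. The minimizer $\bar\theta_t$ of $J$ over $B$ is interior and is $C^1$ in $(t,h)$. We have $\bar\theta_0=\hat\theta$, and $\partial_t\bar\theta_t=b$ at $(t,h)=(0,\mu_0)$.*

*(c) For $0\le t\le t_0$ and $\theta\in B$,*
$$
|\bar\theta_t-\hat\theta|\le Ct\delta,\qquad \|g(\theta)-\hat g\|\le C(t\delta+|\theta-\bar\theta_t|),
$$
$$
|m(\theta)-m(\bar\theta_t)|\le C(t\delta|\theta-\bar\theta_t|+|\theta-\bar\theta_t|^2),
$$
$$
J(\bar\theta_t)=\delta^2+O(t\delta^2),\qquad V(\bar\theta_t)=\hat\sigma^2+O(t\delta^2).
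$$

*(d) If $\gamma=tM$ with $0<t\le t_0$, then $\mathbb E_\theta e^{-\gamma X}\le e^{-\gamma J(\bar\theta_t)-c\gamma}$ for $\theta\in\Theta\setminus B$.*

*Proof.* Since $\|f\|_\infty\le\|f\|$, the map $f\mapsto e^{-2f}$ is smooth from $\mathcal H$ into the bounded measurable functions. The integrals $\int F\,d\nu$, $\int F\phi\,d\nu$ and $\int F\,\phi\otimes\phi\,d\nu$ are bounded and bilinear in a bounded function $F$ and a finite signed measure $\nu$. By A.3, $\mu(Q_{\theta,f})$ and $\mathsf C_{\theta,f}$ are therefore $C^2$ in $(\theta,f)$.

At $t=0$ the equation reads $g-\mu_\theta+h=0$, whose derivative in $g$ is the identity. The implicit function theorem gives the solution. Write $V=\langle g,\mathsf Ag\rangle$ with $\mathsf A=8\int_0^1s\,\mathsf C_{\theta,stg}\,ds$. After shrinking the neighborhoods, $g$, $\mathsf A$ and their first two derivatives are bounded.

(a) For fixed $g$, the derivative of $s\mapsto\mathrm{KL}(Q_{\theta,sg}\|P_\theta)$ is $4s\langle g,\mathsf C_{\theta,sg}g\rangle$. Integrate from $0$ to $t$. The statement for $t=0$ is immediate.

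(b) At $(\theta^\dagger,0,\mu_0)$, the function $J$ has gradient zero and Hessian $H$ in $\theta$. Continuity gives the Hessian bound, and the implicit function theorem applied to $\nabla_\theta J=0$ gives $\bar\theta_t$. With $B$ now fixed, uniqueness of $\theta^\dagger$ and compactness give, for $h$ close enough to $\mu_0$,
$$
\inf_{\theta\in\Theta\setminus B}\|\mu_\theta-h\|^2\ge\|\mu_{\bar\theta_0}-h\|^2+2c. \tag{5}
$$
Thus $\bar\theta_0=\hat\theta$. At $(t,h)=(0,\mu_0)$ we have $\partial_tg=-2\mathsf C_{\theta,0}\,g$, so $\partial_tm=-\sigma^2(\theta)$, while $V=\sigma^2(\theta)$. Hence $\partial_tJ=-\sigma^2(\theta)/2$, and $\partial_t\bar\theta_t=-H^{-1}\nabla_\theta\partial_tJ=b$.

(c) Differentiating $s\mapsto\mu(Q_{\theta,sg})$ gives $\|g-(\mu_\theta-h)\|\le2t\|g\|$. For $t_0\le1/4$ this implies
$$
\|g(\theta)-\hat g\|\le C(t\delta+|\theta-\hat\theta|).
$$
Now $\nabla_\theta m=2(\partial_\theta g)^*g$ vanishes at $(\hat\theta,0,h)$. Passing to $(\hat\theta,t,h)$ changes $\partial_\theta g$ by $O(t)$ and $g$ by $O(t\delta)$. Also $|\nabla_\theta V|\le C\|g\|$. Therefore $|\nabla_\theta J(\hat\theta)|\le Ct\delta$, and strong convexity gives the first bound. The second follows from the display.

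At $\bar\theta_t$ we have $\nabla_\theta m=-t\nabla_\theta V/2=O(t\delta)$, so Taylor's formula gives the third bound. The last two follow because $g=\hat g+O(t\delta)$ and $\mathsf A=4\mathsf C_{\hat\theta,0}+O(t)$ at $\bar\theta_t$.

(d) We have $X\ge\|\mu_\theta-h\|^2+2\langle\mu_\theta-h,\hat\mu-\mu_\theta\rangle$. Hoeffding's lemma gives
$$
\mathbb E_\theta e^{-\gamma X}\le\exp\{-\gamma\|\mu_\theta-h\|^2+C\gamma t\}.
$$
Use (5) and (c), and decrease $t_0$. ∎

### B.2 A local estimate for one particle

Consider sequences with $h\to\mu_0$, $\hat\sigma\ge c\delta>0$, $\gamma\to\infty$ and $t=\gamma/M\to0$. For one particle $(\theta,X)$, put
$$
U=\sqrt\gamma(\theta-\bar\theta_t),\qquad Y=\gamma\{X-m(\bar\theta_t)\},\qquad \kappa=\frac{\gamma\hat\sigma}{\sqrt M},
$$
$$
Z(\gamma)=\frac{\rho(\theta^\dagger)}{\sqrt{\det H}}\Big(\frac{2\pi}\gamma\Big)^{p/2}e^{-\gamma tV(\bar\theta_t)/2}.
$$
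By Lemma B.1(c), for every $0<\gamma\le t_0M$,
$$
\log Z(\gamma)=-\tfrac p2\log\gamma-\tfrac12\kappa^2\{1+O(t)\}+O(1). \tag{6}
$$
For $0<a\le1$ let $\chi_a(y)=\min\{1,e^{-y/a}\}$, and let $\chi_0=\mathbf 1_{(-\infty,0]}$. Define
$$
\psi_a(y)=e^y\chi_a(y),\qquad v_a=\min\Big\{1,\frac1{(1-a)\kappa}\Big\}.
$$
The function $\psi_a$ takes values in $[0,1]$, has total variation at most $2$, and has integral $1/(1-a)\in[1,\infty]$. So for $\zeta\sim\mathcal N(0,1)$,
$$
\sup_x\mathbb E\psi_a(\kappa\zeta+x)\le v_a. \tag{7}
$$

**Lemma B.2.** *Under A.1–A.3, along such sequences, the following hold for every Borel $f:\mathbb R^p\to[0,1]$, with $Gf=\int f\,dG$.*

*(a) $\mathbb E[f(U)e^{-Y}]=Z(\gamma)\{Gf+o(1)\}$.*

*(b) If $\kappa\to\infty$, then uniformly in $a\in[0,1]$ and $\ell\in\mathbb R$,*
$$
\mathbb E[f(U)\chi_a(Y-\ell)]=Z(\gamma)\,e^\ell\,\{Gf\cdot\mathbb E\psi_a(\kappa\zeta-\ell)+o(v_a)\}.
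$$

*Proof.* *Step 1: change of measure.* Fix $\theta\in B$ and put
$$
\eta=\hat\mu-\mu(Q),\qquad S=2\gamma\langle g,\eta\rangle,\qquad R=\gamma\|\eta\|^2,\qquad D=\gamma\{m(\theta)-m(\bar\theta_t)\}.
$$
Since $X=\|g+\eta\|^2$, we have $Y=S+D+R$. By Lemma B.1(a), $dP_\theta^{\otimes M}/dQ^{\otimes M}=e^{S-\gamma tV(\theta)/2}$. Hence, for Borel $F\ge0$,
$$
\mathbb E_\theta F(Y)=e^{-\gamma tV(\bar\theta_t)/2}\,e^{-\gamma\{J(\theta)-J(\bar\theta_t)\}}\,\mathbb E_Q\big[e^{S+D}F(S+D+R)\big].
$$
Substituting $\theta=\bar\theta_t+u/\sqrt\gamma$ and integrating against the prior gives
$$
\mathbb E[f(U)F(Y);\,\theta\in B]=Z(\gamma)\int f(u)\,q_n(u)\,\mathbb E_Q\big[e^{S+D}F(S+D+R)\big]\,du, \tag{8}
$$
where
$$
q_n(u)=\frac{\sqrt{\det H}}{(2\pi)^{p/2}}\,\frac{\rho(\theta)}{\rho(\theta^\dagger)}\,e^{-\gamma\{J(\theta)-J(\bar\theta_t)\}}\,\mathbf 1\{\theta\in B\}.
$$
By Lemma B.1(b) and continuity of $\nabla_\theta^2J$, we have $q_n(u)\le Ce^{-c|u|^2}$, and $q_n$ converges pointwise to the density of $G$.

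If $F(y)\le e^{-y}$, Lemma B.1(d) bounds the contribution of $\theta\notin B$ by $CZ(\gamma)\gamma^{p/2}e^{-c\gamma}$. Because $\kappa\le C\gamma$, this is $Z(\gamma)\,o(1/(1+\kappa))$.

For $F(y)=e^{-y}$, the inner expectation in (8) is $\mathbb E_Qe^{-R}$. It lies in $[1-t,1]$ because $\mathbb E_QR\le t$. This proves (a).

For (b), take arbitrary sequences $a$ and $\ell$, and let $F(y)=e^{-\ell}\chi_a(y-\ell)\le e^{-y}$. The inner expectation becomes
$$
I_n(u)=\mathbb E_Q\big[e^{S+D-\ell}\chi_a(S+D+R-\ell)\big]\in[0,1].
$$
Since $v_a\ge1/\kappa$ for large $n$, errors of order $o(1/\kappa)$ may be ignored.

*Step 2: the linear term.* We have $\gamma\delta^2\asymp\kappa^2/t\to\infty$. For any fixed $\varepsilon_0>0$, the region $|u|>\varepsilon_0\delta\sqrt\gamma$ therefore contributes at most $Ce^{-c\kappa^2/t}=o(1/\kappa)$ to the integral in (8).

On the remaining region, Lemma B.1(c) and smoothness of the covariance give
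$$
\|g-\hat g\|\le C\Big(t\delta+\frac{|u|}{\sqrt\gamma}\Big),\qquad
\|\mathsf C_{\theta,tg}-\mathsf C_{\hat\theta,0}\|\le C\Big(t+\frac{|u|}{\sqrt\gamma}\Big).
$$
Choose $\varepsilon_0$ small. Since $\hat\sigma\ge c\delta$, we then have $\operatorname{Var}_Qg\asymp\delta^2$ and $\|g\|_\infty\le C\delta$ uniformly on this region. Thus $\kappa_u^2:=\operatorname{Var}_QS\asymp\kappa^2$ there, and $\kappa_u/\kappa\to1$ for fixed $u$.

Under $Q$, the variable $S$ is a sum of $M$ centered i.i.d. terms whose standardized third absolute moments are bounded. The Berry–Esseen theorem and integration by parts give
$$
\sup_x\big|\mathbb E_Q\psi_a(S+x)-\mathbb E\psi_a(\kappa_u\zeta+x)\big|\le\frac C{\sqrt M}=\frac{Ct\hat\sigma}\kappa=o(v_a). \tag{9}
$$
In particular, $\sup_x\mathbb E_Q\psi_a(S+x)\le Cv_a$. The same bound holds when $S$ is replaced by the contribution of either half of the batch.

*Step 3: the quadratic term.* Write $\eta=\eta_1+\eta_2$ for the contributions of the two halves, so that $R\le2\gamma\|\eta_1\|^2+2\gamma\|\eta_2\|^2$. For each term, condition on its own half and apply the last bound to the other half. This gives
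$$
\sup_x\mathbb E_Q[R\,\psi_a(S+x)]\le Ctv_a .
$$
The function $\chi_a$ is nonincreasing. Dropping $R$ gives an upper bound on $I_n(u)$. Restricting to $\{R\le\sqrt t\}$ and using Markov's inequality gives a lower bound:
$$
e^{-\sqrt t}\big\{\mathbb E_Q\psi_a(S+D-\ell+\sqrt t)-C\sqrt t\,v_a\big\}\le I_n(u)\le\mathbb E_Q\psi_a(S+D-\ell)\le Cv_a. \tag{10}
$$

*Step 4: removing the shift.* For fixed $u$, Lemma B.1(c) gives $|D|\le C(\sqrt t\,\kappa|u|+|u|^2)=o(\kappa)$. If $x=o(\kappa)$, the densities of $\kappa_u\zeta+x$ and $\kappa\zeta$ differ by $o(1)$ in $L^1$ and by $o(1/\kappa)$ in $L^\infty$. Their integrals against any translate of $\psi_a$ therefore differ by $o(v_a)$.

Together with (9) and (10), this gives $I_n(u)=\mathbb E\psi_a(\kappa\zeta-\ell)+o(v_a)$ for each fixed $u$. Divide by $v_a$ and apply dominated convergence in (8), using (7), (10) and $q_n(u)\le Ce^{-c|u|^2}$. ∎

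## Appendix C: Proofs of Theoretical Guarantees

Write $\xi=\|\hat\mu-\mu_\theta\|$ for the simulation error of a batch. We have $\mathbb E_\theta\xi\le M^{-1/2}$, and changing one observation changes $\xi$ by at most $2/M$. McDiarmid's inequality gives
$$
\mathbb P_\theta(\xi>x)\le e^{-Mx^2/8}\qquad\text{for }x\ge2M^{-1/2}. \tag{11}
$$
Likewise, $\|h_n-\mu_0\|=O_P(n^{-1/2})$.

### Proof of Theorem 3.1

*Sufficiency.* Let $d_*=\min\sqrt\Delta$. By compactness, there is $\varepsilon>0$ with $\sqrt\Delta\ge d_*+6\varepsilon$ outside $\mathcal U$. Fix $\varepsilon'\in(0,\varepsilon]$. Let $\nu$ be the uniform measure on the particles, or the prior in the case of $\pi_{n,M,\tau}$.

By A.1, the law of large numbers, (11), Fubini's theorem and Markov's inequality, there is $c>0$ such that, with probability tending to one,
$$
\|h_n-\mu_0\|\le\varepsilon',\qquad \nu(\sqrt\Delta<d_*+\varepsilon',\ \xi\le\varepsilon')\ge c,\qquad \nu(\xi>\varepsilon)\le e^{-M\varepsilon^2/16}.
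$$
On the set in the middle, $\sqrt X\le d_*+3\varepsilon'$. Outside $\mathcal U$, the bound $\xi\le\varepsilon$ implies $\sqrt X\ge d_*+4\varepsilon$. Hence, simultaneously for all $\lambda>0$,
$$
\Pi(\mathcal U^c)\le c^{-1}e^{-7\lambda\varepsilon^2}+c^{-1}\nu(\xi>\varepsilon)\,e^{\lambda(d_*+3\varepsilon')^2}, \tag{12}
$$
and the same holds for $\pi_{n,M,\tau}$. The first term tends to zero. The second is controlled in either of two cases:

- If $\log N<M\varepsilon^2/16$, it is zero, because $\nu(\xi>\varepsilon)$ is a multiple of $1/N$.
- If $\lambda(d_*+3\varepsilon')^2\le M\varepsilon^2/32$, it is at most $c^{-1}e^{-M\varepsilon^2/32}$.

In part 1, one of these cases holds for every large $n$. In part 2, $d_*=0$, so the second case holds once $\varepsilon'$ is small. As (12) is simultaneous in $\lambda$, random temperatures are covered.

If instead $\sup_\theta|X(\theta)-\Delta(\theta)|\to0$ in probability, both bounds on $\sqrt X$ hold without reference to $\xi$. The second term of (12) is then absent, which proves the remark after the theorem.

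*Necessity.* Pass to a subsequence on which $\min\{\lambda,\log N\}\ge c_1M$, with $c_1>0$. Take $z_0\ne z_1$, so that $d_0=\|\phi(z_0)-\phi(z_1)\|>0$, and put $B_s=(1-s)\delta_{z_0}+s\delta_{z_1}$.

Let $\Theta=[0,1]\cup[2,3]$ with the uniform prior. Let $P_\theta=B_0$ on $[0,1]$ and $P_\theta=B_{1/2}$ on $[2,3]$. Let $P_{\rm obs}=B_{1/4-\varepsilon}$ with $0<\varepsilon\le1/32$. Then $\Theta^\dagger=[0,1]$, which is open in $\Theta$. Every particle in it has the same loss, $d_0^2(1/4-\varepsilon)^2+o_P(1)$.

Consider the particles in $[2,3]$ whose batch has exactly $\lfloor M(1/2-4\varepsilon)\rfloor$ copies of $z_1$. Their common loss is $d_0^2(1/4-3\varepsilon)^2+o_P(1)$, which is smaller by at least $d_0^2\varepsilon/2$ with probability tending to one.

By Stirling's formula and $\mathrm{KL}(B_{1/2-x}\|B_{1/2})\le4x^2$, a particle is of this type with probability at least $e^{-65M\varepsilon^2}$ for large $M$. If $65\varepsilon^2<c_1$, there are at least $\frac12Ne^{-65M\varepsilon^2}$ of them with probability tending to one. On these events,
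$$
\Pi([0,1])\le2\exp\{65M\varepsilon^2-c_1Md_0^2\varepsilon/2\},
$$
which tends to zero if $\varepsilon$ was chosen small. ∎

### Proof of Theorem 3.2

*Step 1: conditioning on the data.* By Lemma B.1(b), $\hat\theta$ is a $C^1$ function of $h_n$ near $\mu_0$. Differentiating its first-order condition gives
$$
\hat\theta-\theta^\dagger=2H^{-1}\langle\nabla_\theta\mu_{\theta^\dagger},h_n-\mu_0\rangle+o_P(n^{-1/2}).
$$
This proves the normal limit of $\hat\theta$.

Next, $\delta>0$ with probability tending to one, and $\hat\sigma/\delta$ is bounded away from zero in probability. Under A.4(a) this follows from continuity.

Under A.4(b), write $\mathsf C=\mathsf C_{\theta^\dagger,0}$, and let $\mathsf P$ be the orthogonal projection onto the span of the $p$ partial derivatives of $\mu_\theta$ at $\theta^\dagger$. In this case $H$ is twice the Gram matrix of those derivatives. The expansion above and the central limit theorem in $\mathcal H$ give
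$$
\sqrt n\,\hat g\Rightarrow-(I-\mathsf P)\mathbb G,\qquad \mathbb G\sim\mathcal N(0,\mathsf C).
$$
The features of $p+2$ distinct support points are affinely independent because $k$ is characteristic. So $\mathsf C$ has rank greater than $p$, and $\mathsf C^{1/2}(I-\mathsf P)\mathsf C^{1/2}\neq0$. Therefore $\sqrt n\,\hat\sigma\Rightarrow2\|\mathsf C^{1/2}(I-\mathsf P)\mathbb G\|$, which is almost surely positive, while $\sqrt n\,\delta=O_P(1)$. This proves the claim.

Given $\varepsilon>0$, there are thus $c>0$ and $\varepsilon_n\to0$ such that, for large $n$ and with probability at least $1-\varepsilon$,
$$
\|h_n-\mu_0\|\le\varepsilon_n,\qquad \hat\sigma\ge c\delta>0,\qquad \beta/M\le\varepsilon_n,\qquad N\beta^{-p/2}\ge1/\varepsilon_n .
$$
It suffices to prove convergence for every deterministic sequence $h$ satisfying these bounds. We may pass to subsequences freely. Note that $\beta\to\infty$, since $\lambda_c\ge c\sqrt M$.

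*Step 2: choice of tilt.* Let $\gamma_c$ be the infimum of the $x\in(0,2\beta]$ with $NZ(x)\le1$, or $2\beta$ if there is none. Put $\gamma=\min\{\lambda,\gamma_c\}$. We claim that $\gamma/\beta\to1$.

By (1) and (6), uniformly for $0<x\le2\beta$,
$$
\log\{NZ(x)\}=\log(Nx^{-p/2})-\{1+o(1)\}L\,(x/\lambda_c)^2+O(1).
$$
Also, $N\lambda_c^{-p/2}=(e^L-2)(2L)^{-p/4}$.

If $L$ is bounded, (2) forces $\beta=\lambda$ eventually, and $NZ(x)\to\infty$ uniformly on $(0,2\beta]$. Then $\gamma=\lambda=\beta$.

If $L\to\infty$, then
$$
\log\{NZ(x)\}=L\{1-(x/\lambda_c)^2+o(1)\}+\tfrac p2\log(\lambda_c/x).
$$
For fixed small $\varepsilon>0$, this is eventually positive for $x\le(1-\varepsilon)\lambda_c$, so $\gamma\ge(1-\varepsilon)\beta$. When $\beta=\lambda_c$, it is negative at $x=(1+\varepsilon)\lambda_c$, so $\gamma\le(1+\varepsilon)\beta$. When $\beta=\lambda$, we have $\gamma\le\beta$. The claim follows.

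The function $Z$ is continuous and tends to infinity at zero. Hence, for large $n$,
$$
NZ(\gamma)\ge1,\qquad\text{with equality if }\gamma<\lambda. \tag{13}
$$
Define $\tilde\theta=\bar\theta_{\gamma/M}$, and set $\tilde\theta=\hat\theta$ on the event of vanishing probability where this is undefined. Lemma B.1(b,c) gives both assertions about the center.

Use the notation of Section B.2 with this $\gamma$, and put $a=\gamma/\lambda$, so that $a-\alpha\to0$. The law of $(\Xi_\alpha,\Omega_\alpha)$ is continuous in $\alpha\in[0,1]$. On $[0,1)$ this follows by dominated convergence in $\sum_i(\Gamma_i/\Gamma_1)^{-1/\alpha}$. As $\alpha\uparrow1$ the series tends to infinity, so $\Omega_\alpha\to0$ and $\Xi_\alpha\to G$ in probability.

We may therefore assume $a\to a_0$. It remains to show that
$$
\Big(\sum_jw_j\delta_{U_j},\ \sum_jw_j^2\Big)\Rightarrow(\Xi_{a_0},\Omega_{a_0}),\qquad\text{where } w_j\propto e^{-Y_j/a}. \tag{14}
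$$
Below, $f:\mathbb R^p\to[0,1]$ is Borel.

*Step 3: $\gamma=\lambda$ and $\kappa$ bounded.* Apply Lemma B.2(a) at $\gamma$ and at $2\gamma$, and use the estimate of $J(\bar\theta_t)$ in Lemma B.1(c). Since $\gamma t\delta^2\asymp\kappa^2$,
$$
\frac{\mathbb Ee^{-2\gamma X}}{(\mathbb Ee^{-\gamma X})^2}\le C\gamma^{p/2}e^{C\gamma t\delta^2}=O(\gamma^{p/2})=o(N).
$$
The inequalities of Chebyshev and Markov, with Lemma B.2(a), give $\sum_jw_jf(U_j)\to Gf$ and $\sum_jw_j^2\to0$ in probability. This is (14) with $a_0=1$.

*Step 4: $\gamma=\lambda$ and $\kappa\to\infty$.* Put $\ell=-\log\{NZ(\gamma)\}\le0$, $W_j=e^{\ell-Y_j}$ and $\bar W_j=\min\{W_j,1\}$. Lemma B.2(b), applied to $\chi_1$ and $\chi_{1/2}$, gives
$$
N\,\mathbb E[f(U)\bar W]=Gf\cdot\mathbb E\psi_1(\kappa\zeta-\ell)+o(1),\qquad N\,\mathbb E\bar W^2=O(1/\kappa).
$$
Here $\mathbb E\psi_1(\kappa\zeta-\ell)\ge1/2$, because $\ell\le0$. The second estimate shows that $\sum_j\bar W_j^2\to0$ in probability, so $W_j=\bar W_j$ for all $j$ with probability tending to one. It also shows that $\sum_jf(U_j)\bar W_j$ has vanishing variance. Dividing by the same sum with $f=1$ gives (14) with $a_0=1$.

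*Step 5: the Poisson limit when $\gamma<\lambda$.* Now $NZ(\gamma)=1$ by (13), so (2) and (6) force $\kappa\to\infty$. Put $\ell=\log(\kappa\sqrt{2\pi})$ and $T_j=e^{Y_j-\ell}$, so that $w_j\propto T_j^{-1/a}$.

For $x=o(\kappa)$ we have $\mathbb E\psi_0(\kappa\zeta-x)\sim1/(\kappa\sqrt{2\pi})$. Apply Lemma B.2(b) to $\chi_0$ with shift $\ell+\log s$, and use (7) and the uniformity in the shift. For every $s>0$,
$$
N\,\mathbb E[f(U);\,T\le s]\to s\,Gf,\qquad N\,\mathbb P(T\le s)\le Cs, \tag{15}
$$
where $C$ does not depend on $s$ or on large $n$.

The particles are i.i.d. By the Poisson limit theorem, the points $(T_j,U_j)$ converge on each set $[0,s]\times\mathbb R^p$ to a Poisson process with intensity $ds\otimes G$. The points of this process are $(\Gamma_i,u_i)_{i\ge1}$.

*Step 6: $\gamma<\lambda$ and $a_0<1$.* Fix $a'\in(a_0,1)$ and let $T_*=\min_jT_j$. For large $n$, on the event $T_*\le K$,
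$$
\sum_{j:T_j>K}w_j\le T_*^{1/a'}\sum_{j:T_j>K}T_j^{-1/a'}.
$$
By (15), the last sum has mean at most $CK^{1-1/a'}$, and $T_*=O_P(1)$. The particles with $T_j>K$ therefore carry negligible weight as $K\to\infty$, uniformly in large $n$.

For the finitely many remaining particles, Step 5 gives joint convergence of the locations and of the relative weights $(T_j/T_*)^{-1/a}$. The limits are $u_i$ and $(\Gamma_i/\Gamma_1)^{-1/a_0}$, the latter read as $\mathbf 1\{i=1\}$ when $a_0=0$. Letting $K\to\infty$ proves (14).

*Step 7: $\gamma<\lambda$ and $a_0=1$.* Put $W_j=T_j^{-1/a}$ and $\bar W_j=\min\{W_j,1\}=\chi_a(Y_j-\ell)$. Let $A_n=e^\ell\,\mathbb E\psi_a(\kappa\zeta-\ell)$.

For $a\ge1/2$ we have $\psi_a\ge e^{-2}$ on $[0,\kappa v_a]$. On this interval, the density of $\kappa\zeta-\ell$ is at least $c/\kappa$. Hence
$$
\mathbb E\psi_a(\kappa\zeta-\ell)\ge cv_a,\qquad A_n\ge c\min\{\kappa,(1-a)^{-1}\}\to\infty .
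$$
Lemma B.2(b) and (15) now give
$$
N\,\mathbb E[f(U)\bar W]=A_n\{Gf+o(1)\},\qquad N\,\mathbb E\bar W^2\le N\,\mathbb E\min\{1,T^{-2}\}\le C .
$$
By Step 5, the sums of $W_j$ and of $W_j^2$ over $\{j:T_j<1\}$ are $O_P(1)$. Therefore $A_n^{-1}\sum_jf(U_j)W_j\to Gf$ in probability, and $\sum_jW_j^2=O_P(1)$. This proves (14) in the last case. ∎

### Proof of Theorem 3.3

Let $\vartheta$ be one draw from $\Pi$. Since $\mathbb E\,\Pi(\cdot)=\mathbb P(\vartheta\in\cdot)$, the upper bound amounts to tightness of $|\vartheta-\theta^\dagger|/r_n$, and the lower bound to tightness of its reciprocal. We may again pass to subsequences.

*Part 1, when $N\bar\beta^{-p/2}\to\infty$.* Since $\hat\sigma\to\sigma(\theta^\dagger)>0$, we have $\beta=\beta_0\{1+o_P(1)\}$ for a deterministic $\beta_0\asymp\bar\beta$. Also $\bar\beta=o(M)$, so Theorem 3.2 applies.

The mean measure of $\Xi_\alpha$ is $G$ for every $\alpha$. Hence the conditional law of $\sqrt\beta(\vartheta-\tilde\theta)$ given the data converges to $G$. By (3), and because $N^{-1/p}=o(\bar\beta^{-1/2})$, along a further subsequence
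$$
\frac{\vartheta-\theta^\dagger}{r_n}\Rightarrow c_1\zeta_1+c_2\zeta_2+c_3b .
$$
Here $\zeta_1\sim\mathcal N(0,\Sigma)$ and $\zeta_2\sim G$ are independent, and the constants $c_i\ge0$ are not all zero. This gives the upper bound. If $b\ne0$ and $\Sigma\ne0$, the limit has no atom at zero, which gives the lower bound.

*Part 1, when $N\bar\beta^{-p/2}$ is bounded.* Put $r=N^{-1/p}$ and $x=NM^{-p/4}$. Then $x/\{\log(2+x)\}^{p/4}$ is bounded, so $x$ is bounded. It follows that
$$
\lambda r^2\ge c,\qquad Mr^4\ge c,\qquad \bar\beta\le C\sqrt M,\qquad r_n\asymp n^{-1/2}+r .
$$
We show that $\vartheta-\hat\theta=O_P(r)$. Condition on data with $h_n$ near $\mu_0$. Lemma B.1(b) and (5) give $c_0>0$ such that, on $\Theta$,
$$
2c_0|\theta-\hat\theta|^2\le\|\mu_\theta-h_n\|^2-\delta^2\le C|\theta-\hat\theta|^2 .
$$
Also $\big|X-\|\mu_\theta-h_n\|^2\big|\le4\xi$.

The particle nearest to $\hat\theta$ is at distance $O_P(r)$ and has $\xi=O_P(M^{-1/2})$. So for $K_1$ large, it has $X\le\delta^2+K_1r^2$ with probability as close to one as we wish.

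For large $K$, (11) bounds the expected number of particles with $|\theta_j-\hat\theta|>Kr$ and $4\xi_j>c_0|\theta_j-\hat\theta|^2$ by $C\int_{|u|>K}e^{-c|u|^4}du$. When there is no such particle and the nearest particle satisfies the bound above,
$$
\Pi(|\theta-\hat\theta|>Kr)\le\sum_{j:|\theta_j-\hat\theta|>Kr}e^{-\lambda(c_0|\theta_j-\hat\theta|^2-K_1r^2)} .
$$
If $c_0K^2>K_1$, the right side has mean at most $C\int_{|u|>K}e^{-c(c_0|u|^2-K_1)}du$. Both integrals vanish as $K\to\infty$. Thus $\vartheta-\hat\theta=O_P(r)$, which gives the upper bound.

For the lower bound, suppose first that $r\gtrsim n^{-1/2}$. The probability that any particle lies within $\varepsilon r$ of $\theta^\dagger$ is at most $C\varepsilon^p$, which suffices. If instead $r=o(n^{-1/2})$, then $\sqrt n(\vartheta-\theta^\dagger)\Rightarrow\mathcal N(0,\Sigma)$, which has no atom at zero.

*Part 2.* Write $r=r_n$, so that $Nr^p\ge1$, $\lambda r^2\ge1$ and $M^{-1/2}\le Cr$. By A.3 and compactness, $\|\mu_\theta-\mu_0\|\asymp|\theta-\theta^\dagger|$ on $\Theta$.

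For $K_1$ large, the number of particles with $|\theta_j-\theta^\dagger|\le K_1r$ and $\xi_j\le K_1r$ is binomial with mean at least $cK_1^pNr^p$. So with probability as close to one as we wish, $\|h_n-\mu_0\|\le K_1r$ and
$$
\sum_je^{-\lambda X_j}\ge Nr^pe^{-CK_1^2\lambda r^2}.
$$
For such data, and for $|\theta-\theta^\dagger|>Kr$ with $K/K_1$ large, (11) and $\lambda=O(M)$ give
$$
\mathbb E_\theta e^{-\lambda X}\le e^{-c\lambda|\theta-\theta^\dagger|^2}+e^{-cM|\theta-\theta^\dagger|^2}\le2e^{-c'\lambda|\theta-\theta^\dagger|^2}.
$$
The expectation of $\Pi(|\theta-\theta^\dagger|>Kr)$ restricted to the event above is therefore at most
$$
C\int_{|u|>K}e^{-\lambda r^2(c'|u|^2-CK_1^2)}\,du .
$$
Since $\lambda r^2\ge1$, this tends to zero as $K\to\infty$, uniformly in $n$. ∎

### Proof of Corollary 3.4

The hypotheses and (3) give $\sqrt\beta(\tilde\theta-\theta^\dagger)\to0$ in probability. The measure $\Xi_{\alpha_0}$ almost surely gives no mass to a fixed hyperplane. By Theorem 3.2, the mass that $\Pi$ places below the chosen coordinate of $\theta^\dagger$ converges in law to the mass $F$ that $\Xi_{\alpha_0}$ gives to the corresponding half-space through the origin. This holds with strict or weak inequality. The coverage therefore tends to $\mathbb P(q/2<F<1-q/2)$, provided $F$ has no atom at these two endpoints.

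If $\alpha_0=0$, then $F\in\{0,1\}$. If $\alpha_0=1$, then $F=1/2$. These give the endpoint values.

Otherwise, the half-space splits the Poisson points into two independent processes of rate $1/2$. Thus $F=S_1/(S_1+S_2)$ with $S_1,S_2$ i.i.d. positive $\alpha_0$-stable. By Lamperti's formula [20, 21], $S_1/S_2$ has density
$$
\frac{\sin\pi\alpha_0}{\pi}\,\frac{x^{\alpha_0-1}}{x^{2\alpha_0}+2x^{\alpha_0}\cos\pi\alpha_0+1},\qquad x>0 .
$$
Substituting $y=\alpha_0\log x$, the limiting coverage is
$$
\frac{\sin\pi\alpha_0}{\pi\alpha_0}\int_0^{\alpha_0\log\{(2-q)/q\}}\frac{dy}{\cosh y+\cos\pi\alpha_0},
$$
which equals (4). ∎
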